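# Solving Half-Blind Stochastic Games with Mixed Strategies: the Tremble-Tight Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a half-blind stochastic game, a player who observes nothing tries to stop in a final state, against an opponent who observes everything. For leaktight games, Kelmendi and Gimbert showed how to decide whether the blind player can win with probability arbitrarily close to 1 using deterministic strategies. They left open the same question for mixed strategies, under which the game has a value. They also conjectured that in leaktight games the informed player can approach this value with finite memory. We show that for leaktight games the question is undecidable and the conjecture is false. We then define a subclass, the tremble-tight games, on which the value 1 problem is decidable, the value can be computed to any precision, and the conjecture holds. Membership in the subclass is decidable. It contains all leaktight probabilistic automata, all polynomially ambiguous games and all ergodic games.

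## 1 Introduction

Stochastic games with partial observation model a controller acting on a system that it cannot fully see, in an environment that is partly random and partly hostile. For reachability objectives one can decide whether the controller wins almost surely [3]. The value of the game is much less accessible. Already for probabilistic automata, where the controller sees nothing and has no opponent, one can neither approximate the value [17] nor decide whether it equals 1 [13]. The value 1 problem becomes decidable for *leaktight* automata [11, 12], in which vanishing probabilities never connect two recurrent classes.

Kelmendi and Gimbert [15] carried this theory over to *half-blind* games, where a blind maximizer faces a perfectly informed minimizer. Their algorithm applies when the maximizer plays deterministically. This restriction amounts to showing the minimizer all his future moves, and the game then need not have a value. It does have one when he may randomize. Their paper ends with two questions about that value. Can the decidability result be extended to it? And can the minimizer of a leaktight game approach it with finite memory, as they conjecture?

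**Our results.** For leaktight games both answers are negative. The value 1 problem is undecidable even when all transitions are deterministic (Theorem 2). For every $\varepsilon>0$ there is a leaktight game of value at most $\varepsilon$ in which the maximizer can approach winning probability $1-\varepsilon$ against each finite-memory strategy (Theorem 8).

Our main result is that the programme succeeds once the notion of leak takes the minimizer's randomization into account. Two of her actions are *confluent* if, roughly, she can return to their common source after either one while the maximizer plays the same letters. A game is *tremble-tight* if it stays leaktight when each action may slip, with vanishing probability, to an action linked to it by confluence. For tremble-tight games we prove the following.

1. The minimizer has $\varepsilon$-optimal finite-memory strategies, whose memory is updated deterministically from the maximizer's letters alone (Theorem 3).
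2. The value can be computed to any precision (Theorem 3).
3. The value 1 problem is decidable, and its answer depends only on which transitions have positive probability (Theorem 6).

The minimizer's strategies are unrestricted throughout. She may create leaks by mixing non-confluent actions with tiny probabilities, and the maximizer may need to randomize in order to win at all. As a by-product, the deterministic maxmin value studied in [15] can be computed to any precision in every leaktight game (Corollary 1). We give no complexity bounds.

**Comparison with previous work.** The closest work is [15], which treats deterministic strategies and the qualitative question. From it and from [11, 12] we take leaks and the use of Simon's factorization forests. Lemma 4 adapts their lower bound on probabilities.

Values were known to be approximable for polynomially ambiguous automata [8] and for posterior-deterministic POMDPs [10], both of which have a single player. Long-run average values are approximable for games with symmetric information under ergodicity or Doeblin conditions [5, 6]. Our games have asymmetric information and need not forget their past.

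The undecidability proof applies the simulation of chance by two players from [4]. Finite populations driven by a common letter come from population control [2], and we use them as a rounding scheme. The main new step shows that mixing non-confluent actions can randomize such a population only by a bounded total amount. A compactness argument, in the spirit of Everett's recursive games [9], then yields finite memory. The value 1 algorithm also uses the decidability of cost monadic logic on finite trees [7].

**Outline of the paper.** Section 2 fixes notation and gives two examples. Section 3 presents the approximation algorithm. Section 4 recalls decomposition trees, and Section 5 defines tremble-tight games. Section 6 proves the algorithm correct, and Section 7 decides the value 1 problem. Section 8 refutes the conjecture.

## 2 Half-Blind Games and the Value Problems

We write $\Delta(X)$ for the set of distributions on $X$. Distributions are row vectors. The norm $\|\cdot\|$ is the $\ell_1$ norm, which does not increase under multiplication by a stochastic matrix.

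A *half-blind game* has disjoint finite sets of states $S_1$ and $S_2$, an initial state $s_0\in S_1$, and final states $F\subseteq S_1$. The maximizer has a finite set $A_1$ of *letters*. The minimizer has a finite set $A_2$ of *actions*, of which a nonempty subset $A(t)$ is available at each $t\in S_2$. The dynamics is given by rational distributions $p(s,a)\in\Delta(S_2)$ and $p(t,b)\in\Delta(S_1)$. Let $p_{\min}$ be their least positive entry.

In each round the maximizer plays a letter at the current state of $S_1$, and the minimizer plays an action at the resulting state of $S_2$. The maximizer observes nothing, so his deterministic strategies are the words $w\in A_1^*$. A strategy $\tau$ of the minimizer picks actions at random, knowing the whole history. We write $\mathbb P^{w,\tau}(F)$ for the probability of being in $F$ after $|w|$ rounds.

A *move* is a pair $(s,a)$ or $(t,b)$ of a state and a letter or action available there. Its *successors* are the states to which it gives positive probability. A *walk* is an alternating sequence of states and moves in which each move is taken at the preceding state and is followed by one of its successors. When we let a letter lead directly to $S_1$, an intermediate state with one action is understood.

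### 2.1 The Value Problems

Put $\mathrm{val}(\tau)=\sup_w\mathbb P^{w,\tau}(F)$. With mixed strategies the game has a value ([14], see [15, Section 7]):
$$\mathrm{val}=\sup_{\sigma\in\Delta(A_1^*)}\inf_\tau\mathbb P^{\sigma,\tau}(F)=\inf_\tau \mathrm{val}(\tau).$$
The deterministic maxmin value is $\underline{\mathrm{val}}=\sup_w\inf_\tau\mathbb P^{w,\tau}(F)$.

A *finite-memory* strategy is one implemented by a finite transducer that reads the history and may randomize both its updates and its outputs. Let $\mathrm{val}^f$ be the infimum of $\mathrm{val}(\tau)$ over these strategies. Then $\underline{\mathrm{val}}\le\mathrm{val}\le\mathrm{val}^f$. The conjecture of [15] is that $\mathrm{val}=\mathrm{val}^f$ in leaktight games.

**Problem 1 (Value 1).** Given a game, decide whether $\mathrm{val}=1$.

**Problem 2 (Approximation).** Given a game and a rational $\varepsilon>0$, compute $\mathrm{val}$ within $\varepsilon$.

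### 2.2 Markov Strategies for the Minimizer

A *rule* $\alpha$ gives a distribution $\alpha(t)\in\Delta(A(t))$ for every $t\in S_2$. It is *pure* if these are point masses. A *step* is a pair $(a,\alpha)$ of a letter and a rule. Its matrix is
$$M_{a,\alpha}(s,s')=\sum_{t,b}p(s,a)(t)\,\alpha(t)(b)\,p(t,b)(s').$$
For a sequence of steps $v$, let $M_v$ be the product of their matrices.

A *Markov strategy* chooses the rule of each round as a function of the letters played so far, including the current one. Let $\mathrm{val}_n$ be the minimum of $\max_{|w|\le n}\mathbb P^{w,\tau}(F)$ over Markov strategies $\tau$.

**Lemma 1.** *The value is the infimum of $\mathrm{val}(\tau)$ over Markov strategies. The numbers $\mathrm{val}_n$ are nondecreasing, converge to $\mathrm{val}$, and can be computed to any precision.*

*Proof.* Given any strategy $\tau$ and a nonempty word $w$, let $\alpha_w(t)$ be the law of the action in round $|w|$, conditional on the minimizer being at $t$ in that round. By induction on $|w|$, the Markov strategy $w\mapsto\alpha_w$ produces the same distributions on states as $\tau$.

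Markov strategies form a compact product of simplices. Those guaranteeing $\sup_k\mathrm{val}_k$ against all words of length at most $n$ form a nonempty closed set. These sets decrease with $n$, so they have a common element. Hence $\mathrm{val}=\sup_k\mathrm{val}_k$.

Finally, $\mathrm{val}_n$ is the minimum of an explicit Lipschitz function on a finite product of simplices. ∎

### 2.3 Two Examples

The first example is a blind version of the classical game hide-or-run (see [1]). The first letter leads to a state $t$, where the minimizer either waits, going to $\mathsf{armed}$, or throws, going to $\mathsf{thrown}$. From $\mathsf{armed}$, the letter *hide* returns to $t$ and the letter *run* wins. From $\mathsf{thrown}$, *hide* wins and *run* loses. Winning and losing are absorbing.

Against a known word, the minimizer throws just before the first *run* that follows the opening letter, and she waits forever if there is none. So $\underline{\mathrm{val}}=0$. A maximizer who runs at a time chosen uniformly among $n$ rounds loses with probability at most $1/n$. So $\mathrm{val}=1$.

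The second example simulates chance, following [4]. Take a probabilistic automaton with states $Q$ whose probabilities are multiples of $1/D$. Write its transitions as $q\mapsto\delta(q,a,i)$, with $i$ uniform in $\mathbb Z_D$. Build a game with $S_2=Q$ and $S_1=\{s_0\}\cup(Q\times\mathbb Z_D)$. The first letter leads to the initial state of the automaton. At $q$ the minimizer picks $i$ and moves to $(q,i)$. The maximizer then plays a letter $(a,j)$, which leads to $\delta(q,a,i+j)$. The state $(q,i)$ is final when $q$ is.

All transitions of this game are deterministic. Either player can make $i+j$ uniform and independent of the past by drawing their own number uniformly. So the game has the same value as the automaton.

## 3 The Token Algorithm

The numbers $\mathrm{val}_n$ approach the value from below. To approach it from above, we enumerate finite-memory strategies of a special form and evaluate them on a finite population of tokens.

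### 3.1 Confluent Actions

Start with all moves of the game and repeat the following operation, in a fixed order, for as long as possible. Find a move with a successor from which its source cannot be reached using the remaining moves. Delete the move, and call that successor its *exit*. The moves that survive are *internal*. This is the usual computation of maximal end components.

**Definition 1 (Confluence).** Actions $b,b'\in A(t)$ are *confluent* if there are two closed walks from $t$ that begin with $b$ and $b'$ respectively, use only internal moves, and read the same sequence of letters. The classes of the equivalence relation generated by confluence are the *blocks* of $A(t)$.

A *block rule* is a rule $\alpha$ such that each $\alpha(t)$ is supported in one block. A *block step* is a step with a block rule. In hide-or-run, throwing is not internal, so waiting and throwing lie in different blocks.

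**Definition 2 (Simple strategies).** A Markov strategy is *simple* if it is computed by a deterministic finite transducer from letters to rules with rational probabilities, in which every transition lying on a cycle outputs a block rule.

If the transducer has $m$ states, every play contains at most $m$ steps that are not block steps. Indeed, each such step leaves a strongly connected component of the transducer.

### 3.2 Tokens

To *share* $n$ tokens according to a distribution $d$ is to give each outcome $o$ either $\lfloor n\,d(o)\rfloor$ or $\lceil n\,d(o)\rceil$ tokens, with $n$ tokens in total. This is always possible, and one designated outcome can be guaranteed its ceiling. Fix a procedure for doing so that is computable on rational inputs.

A *configuration* $c$ assigns a number of tokens to each state of $S_1$, with total $N$. A step $(a,\alpha)$ transforms $c$ into a configuration $c'$ in three stages:

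1. The tokens on each $s\in S_1$ are shared according to $p(s,a)$.
2. The tokens on each $t\in S_2$ are shared among actions according to $\alpha(t)$.
3. The tokens taking each move $(t,b)$ are shared according to $p(t,b)$.

In stages 1 and 3, **the exit of a non-internal move always receives its ceiling**. Thus, whenever a token takes such a move, some token goes to its exit.

Each rounded count is off by less than one. With $e=|S_2|(|S_1|+|A_2|+|A_2||S_1|)$, this gives
$$\|c'/N-(c/N)M_{a,\alpha}\|\le e/N.\tag{1}$$

Let $c_0$ be the configuration with all tokens on $s_0$. For a simple strategy $\tau$, let $\mathrm{tok}_N(\tau)$ be the largest value of $c(F)/N$ among the configurations reached from $c_0$ when $\tau$ answers some word. It is computed by exploring the finite graph of pairs of a memory state and a configuration.

### 3.3 The Algorithm

The population size $N(\varepsilon,m)$ used below is supplied by Theorem 4.

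> **Algorithm 1 (The token algorithm).**
> **Data:** a tremble-tight game and a rational $\varepsilon>0$.
> **Result:** a number within $5\varepsilon$ of the value, and a $5\varepsilon$-optimal simple strategy.
>
> Enumerate all pairs of an integer $n$ and a simple strategy $\tau$. For each pair:
> 1. Compute a rational $l$ within $\varepsilon$ of $\mathrm{val}_n$.
> 2. Compute $u=\mathrm{tok}_{N(\varepsilon,m)}(\tau)$, where $m$ is the number of memory states of $\tau$.
> 3. If $u-l\le3\varepsilon$, return $l$ and $\tau$.

## 4 Decomposition Trees

Let $\phi$ be a morphism from words over a possibly infinite alphabet to a finite monoid $T$. A *decomposition tree* of a nonempty word is an ordered tree whose leaves spell the word. Each node stands for the factor spelled below it. Every inner node either has two children or is an *idempotent node*, meaning that $\phi$ maps all its children to the same idempotent. Leaves have height 0.

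**Theorem 1 (Simon [18], with the bound of [16]).** *Every nonempty word has a decomposition tree of height at most $3|T|$.*

In particular, a word of length greater than $2^{3|T|}$ has a nonempty factor whose image is idempotent, because its tree cannot have only binary nodes.

We mostly apply the theorem to the monoid of Boolean $S_1\times S_1$ matrices. We write $H=3\cdot2^{|S_1|^2}$ for the resulting bound on heights.

## 5 Leaks

### 5.1 Leaktight Games

We identify Boolean matrices with directed graphs. None of those below has a zero row.

Let $E$ be idempotent. A state $r$ is *$E$-recurrent* if $E(r,q)=1$ implies $E(q,r)=1$. Every state has an $E$-edge to a recurrent state. The recurrent states are partitioned into *classes*. No edge leaves a class, and every pair of states in a class is an edge. The matrix $E^\#$ keeps the edges of $E$ that end in a recurrent state.

Pairs of Boolean matrices are multiplied componentwise. The *iteration* of an idempotent pair is $(E,\tilde E)^\#=(E^\#,\tilde E)$. The *extended Markov monoid* $\mathcal M$ is the closure under product and iteration of the identity pair and the pairs
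$$(\operatorname{supp}M_{a,\alpha},\ \operatorname{supp}M_{a,\alpha}),\qquad\alpha\text{ pure}.$$

**Definition 3 (Leaks [12, 15]).** An idempotent pair $(E,\tilde E)$ is a *leak* if there are $E$-recurrent states $r,r'$ with $E(r,r')=0$ and $\tilde E(r,r')=1$. A game is *leaktight* if $\mathcal M$ contains no leak.

In [15] the condition is imposed on the members of the sets $\mathbf u\subseteq\mathcal M$ that form the extended belief monoid. The two definitions agree because these sets cover $\mathcal M$. The only point to check is iteration. An idempotent $X\in\mathbf u$ also lies in the idempotent power $\mathbf u^\omega$, and $X^\#=XX^\#X$ lies in $(\mathbf u^\omega)^\#$.

**Theorem 2.** *The value 1 problem is undecidable for leaktight games, even if all transitions are deterministic.*

*Proof.* In a deterministic game, the matrix of a pure step is the graph of a map. Products of maps are maps, and an idempotent map $E$ satisfies $E^\#=E$. So the two components of every element of $\mathcal M$ coincide, and there is no leak.

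The second example of Section 2.3 therefore reduces the value 1 problem for probabilistic automata to the present problem. The former is undecidable [13]. ∎

### 5.2 Tremble-Tight Games

For a block rule $\alpha$, let $[\alpha]$ be the rule that plays, at each $t$, uniformly on the whole block containing the support of $\alpha(t)$. The *envelope* of the step $(a,\alpha)$ is
$$B_{a,\alpha}=\operatorname{supp}M_{a,[\alpha]}.$$
The envelope $B_v$ of a sequence of block steps is the Boolean product of their envelopes. It contains the support of $M_v$.

**Definition 4 (Tremble-tight games).** The *trembling monoid* $\mathcal T$ is the closure under product and iteration of the identity pair and the pairs
$$(\operatorname{supp}M_{a,\alpha},\ B_{a,\alpha}),\qquad\alpha\text{ pure}.$$
A game is *tremble-tight* if $\mathcal T$ contains no leak.

Every $(U,\tilde U)$ in $\mathcal M$ or $\mathcal T$ satisfies $U\subseteq\tilde U$. Confluence is a reachability question on pairs of states and $\mathcal T$ is finite, so membership in the class is decidable.

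Tremble-tight games are leaktight. By induction, each $(U,\tilde U)\in\mathcal M$ has a companion $(U,\tilde U')\in\mathcal T$ with $\tilde U\subseteq\tilde U'$; one passes to an idempotent power before each iteration. The idempotent power of the companion of a leak is a leak.

To give examples we need the following fact, known from [11, 12].

**Lemma 2.** *Let $(U,\tilde U)$ be an element of $\mathcal M$ or $\mathcal T$ other than the identity. There are nonempty sequences $v_1,v_2,\dots$ of pure steps such that $M_{v_i}$ converges to a matrix with support $U$. In the case of $\mathcal M$, every $M_{v_i}$ can be taken with support $\tilde U$.*

*Proof.* Use constant sequences for generators and concatenation for products. For iteration, suppose that $M_{v_i}\to M$, where $M$ has idempotent support $E$. The powers $M^k$ converge to a matrix with support $E^\#$. Take the sequences $v_{i(k)}^k$, with $i(k)$ growing fast enough. ∎

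**Proposition 1.** *A game is tremble-tight in each of the following cases.*

1. *It is leaktight and no two distinct actions are confluent. This covers all leaktight probabilistic automata.*
2. *It is polynomially ambiguous, meaning that no state has two distinct closed walks reading the same letters (the criterion of [19]). This covers hide-or-run.*
3. *It is ergodic, meaning that for some $n$, any two rows of any product of $n$ pure steps have positive entries in a common column.*

*Proof.* In case 1 the blocks are singletons, so $\mathcal T=\mathcal M$.

In case 2 no two distinct actions are confluent, so it suffices to show that the game is leaktight. Let $(E,\tilde E)\in\mathcal M$ be an idempotent other than the identity, let $r$ be $E$-recurrent, and take $v_i$ from Lemma 2. If the class of $r$ contained a state $q\ne r$, the letters of $v_iv_i$ would be read by closed walks $r\to r\to r$ and $r\to q\to r$. So the class is $\{r\}$ and $M_{v_i}(r,r)\to1$. This entry is the probability of a single walk, so it is either $1$ or at most $1-p_{\min}$. Hence it is $1$ for large $i$, and the only $\tilde E$-edge from $r$ is the loop.

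In case 3, consider the overlap $\sum_q\min(M(s,q),M(s',q))$ of two rows. It is bounded below by a positive constant on products of $n$ pure steps, and appending steps cannot decrease it. Let $(E,\tilde E)\in\mathcal T$ be an idempotent other than the identity, and take $v_i$ from Lemma 2. The limit of $M_{v_i}^n$ has support $E$ and pairwise overlapping rows. So $E$ has one class, whereas a leak requires two. ∎

The hypothesis enters the correctness proof only through the next lemma.

**Lemma 3.** *In a tremble-tight game, let $(E,\tilde E)\in\mathcal T$ be idempotent and let $r$ be $E$-recurrent. Then $r$ is $\tilde E$-recurrent, and $E(q,r)=1$ for every $q$ in its $\tilde E$-class.*

*Proof.* Suppose that $\tilde E(r,q)=1$. Choose an $E$-recurrent $r'$ with $E(q,r')=1$. Then $\tilde E(r,r')=1$. As there is no leak, $E(r,r')=1$, and so $E(r',r)=1$. Therefore $E(q,r)=1$, which also gives $\tilde E(q,r)=1$. ∎

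## 6 Correctness of the Token Algorithm

**Theorem 3.** *In every tremble-tight game, $\mathrm{val}=\mathrm{val}^f$. The token algorithm computes the value of such a game to any precision, together with a simple strategy that is optimal to that precision.*

The theorem follows from Theorems 4 and 5 below. Simple strategies have finite memory, so Theorem 5 gives $\mathrm{val}=\mathrm{val}^f$. By Theorem 4, every pair examined by the algorithm satisfies
$$l-\varepsilon\le\mathrm{val}_n\le\mathrm{val}\le\mathrm{val}(\tau)\le u+\varepsilon,$$
so its output is correct. By Lemma 1 and Theorem 5, some pair has $\mathrm{val}(\tau)-\mathrm{val}_n\le\varepsilon$. That pair passes the test, so the algorithm stops.

Except in Corollary 1, the game is assumed tremble-tight throughout this section.

### 6.1 Soundness

**Theorem 4 (Soundness).** *From a tremble-tight game, a rational $\varepsilon>0$ and an integer $m$, one can compute $N=N(\varepsilon,m)$ such that $|\mathrm{tok}_N(\tau)-\mathrm{val}(\tau)|\le\varepsilon$ for every simple strategy $\tau$ with at most $m$ memory states.*

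Inequality (1) bounds the error of one step, and we must show that errors do not pile up. We first bound probabilities from below. We deduce that the matrices contract along an idempotent node. Only a bounded number of children of such a node then contribute to its error.

Put $J=2^{3|\mathcal T|}+1$. By Section 4, any sequence of $J$ elements of $\mathcal T$ has a nonempty factor with idempotent product.

**Lemma 4.** *One can compute $\lambda>0$ with the following property. For every nonempty sequence $v$ of block steps there is $U$ such that $(U,B_v)\in\mathcal T$ and $M_v\ge\lambda U$ entrywise.*

*Proof.* We use induction on the height $h$ of a decomposition tree for the morphism $v\mapsto B_v$. The constants are $\lambda_0=p_{\min}^2/|A_2|$ and $\lambda_{h+1}=\lambda_h^{2J}$, and we take $\lambda=\lambda_H$.

*Leaves.* Use the generator given by a pure rule that picks a most likely action at every state. It has the same envelope as the given step.

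*Nodes with at most $2J$ children.* Multiply the pairs of the children.

*Idempotent nodes with more than $2J$ children.* Let $\tilde E$ be their common envelope. Write $v=v_1fv_2f'v_3$, cutting between children, so that:

- $v_1f$ lies within the first $J$ children and $f'v_3$ within the last $J$;
- the pairs of the children in the nonempty factors $f$ and $f'$ multiply to idempotents $(E,\tilde E)$ and $(E',\tilde E)$.

Let $U_1$ and $U_3$ be the products of the first components over $v_1$ and $v_3$. Set $U=U_1E^\#E'^\#U_3$, so that $(U,\tilde E)\in\mathcal T$.

Suppose that $U(s,s')=1$, witnessed by
$$s\xrightarrow{U_1}q\xrightarrow{E^\#}r\xrightarrow{E'^\#}r'\xrightarrow{U_3}s'.$$
Then $M_{v_1f}(s,r)\ge\lambda_h^J$. By Lemma 3, $r$ lies in a class $D$ of $\tilde E$. This class contains $r'$ and is not left by $M_{v_2}$. By Lemma 3 again, every state of $D$ has an $E'$-edge to $r'$. So $M_{f'v_3}(q',s')\ge\lambda_h^J$ for all $q'\in D$. Hence $M_v(s,s')\ge\lambda_h^{2J}$. ∎

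**Lemma 5.** *For each rational $\gamma>0$ one can compute $\ell\ge1$ with the following property. Let $v_1,\dots,v_\ell$ be nonempty sequences of block steps with the same idempotent envelope $\tilde E$, and let $M=M_{v_1\cdots v_\ell}$. Then:*

1. *every row of $M$ gives mass at least $1-\gamma$ to the $\tilde E$-recurrent states;*
2. *two rows indexed by states of the same $\tilde E$-class are at distance at most $\gamma$.*

*Proof.* Attach to each $v_i$ its pair from Lemma 4, and put $\mu=\lambda^J$. Any $J$ consecutive $v_i$ contain a factor $f$ with $M_f\ge\mu E$, for some idempotent $(E,\tilde E)\in\mathcal T$.

Every state has an $E$-edge to an $E$-recurrent state, which is $\tilde E$-recurrent by Lemma 3. So $M_f$ multiplies the mass outside the classes of $\tilde E$ by at most $1-\mu$.

Each class $D$ of $\tilde E$ contains an $E$-recurrent state $r$, and Lemma 3 gives $M_f(q,r)\ge\mu$ for all $q\in D$. So $M_f$ also multiplies the distance between two distributions on $D$ by at most $1-\mu$.

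The other $M_{v_i}$ do not leave the classes and increase neither quantity. Take $\ell=Jn$ with $n\ge1$ and $2(1-\mu)^n\le\gamma$. ∎

Let $v=(a_1,\alpha_1)\cdots(a_n,\alpha_n)$ consist of block steps. An *$\eta$-run* along $v$ is a sequence of distributions $q_0,\dots,q_n$ such that, for every $i$,

- $\|q_i-q_{i-1}M_{a_i,\alpha_i}\|\le\eta$, and
- $q_i=q_{i-1}M'_i$ for some stochastic matrix $M'_i$ supported in $B_{a_i,\alpha_i}$.

Its *error* is $\|q_n-q_0M_v\|$. Tokens only follow edges of the envelope. So by (1), the normalized configurations along $v$ form an $(e/N)$-run.

**Lemma 6.** *For each rational $\varepsilon>0$ one can compute $\eta>0$ such that every $\eta$-run, of any length, has error at most $\varepsilon$.*

*Proof.* We find a suitable $\eta_h(\varepsilon)$ for sequences having a decomposition tree of height at most $h$, and then take $h=H$. Start with $\eta_0(\varepsilon)=\varepsilon$. For the inductive step put $\gamma=\varepsilon/6$, take $\ell$ from Lemma 5, and put $\delta=\varepsilon/(6\ell)$ and $\eta_{h+1}(\varepsilon)=\eta_h(\delta)$.

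Let the root have children $v_1,\dots,v_j$. The run has error at most $\delta$ along each of them. Errors are subadditive under concatenation, which settles the case $j\le2\ell$.

Otherwise the root is idempotent, with envelope $\tilde E$. Let $z_i$ be the distribution of the run after $i$ children, and let $z'_i=z_0M_{v_1\cdots v_i}$. For each class $D$ of $\tilde E$, put $m_D=\min(z_\ell(D),z'_\ell(D))$. Since $\|z_\ell-z'_\ell\|\le\ell\delta$, Lemma 5(1) gives
$$\sum_Dm_D\ge1-\gamma-\ell\delta.$$

Both sequences move mass only along edges of $\tilde E$. So $z_{j-\ell}$ and $z'_{j-\ell}$ still have mass at least $m_D$ on each $D$. Split each of them into parts of mass $m_D$ on the classes and a remainder of mass at most $\gamma+\ell\delta$. If $M$ is the matrix of the last $\ell$ children, Lemma 5(2) gives
$$\|z_{j-\ell}M-z'_{j-\ell}M\|\le\gamma+2(\gamma+\ell\delta).$$
Also $\|z_j-z_{j-\ell}M\|\le\ell\delta$. The total error is at most $3\gamma+3\ell\delta=\varepsilon$. ∎

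*Proof of Theorem 4.* A play of $\tau$ splits into at most $2m+1$ pieces, each a single step or a sequence of block steps. Using (1) and Lemma 6, choose $N$ so that the tokens incur an error of at most $\varepsilon/(2m+1)$ on each piece. Then for every word $w$, the fraction of tokens ending in $F$ is within $\varepsilon$ of $\mathbb P^{w,\tau}(F)$. ∎

**Corollary 1.** *In every leaktight game, $\underline{\mathrm{val}}$ can be computed to any precision.*

*Proof.* Lemmas 3–6 use only that the blocks partition the actions and that the resulting monoid has no leak. Taking singleton blocks, they apply to pure steps in any leaktight game.

Against a fixed word, backward induction gives an optimal reply made of pure rules. So, for a computable $N$, the number $\underline{\mathrm{val}}$ is within $\varepsilon$ of $\max_w\min_{c\in X_w}c(F)/N$. Here $X_w$ is the set of configurations reachable from $c_0$ along $w$ with pure rules. The subset construction lists all the sets $X_w$. ∎

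### 6.2 Completeness

**Theorem 5 (Completeness).** *In a tremble-tight game, the infimum of $\mathrm{val}(\tau)$ over simple strategies is $\mathrm{val}$.*

Lemma 6 does not cover rules that mix different blocks. In hide-or-run, a tiny probability of throwing can be rounded to zero in every round although its total effect is large. We therefore round only within blocks and draw the blocks themselves at random. This gives a random walk on configurations. We show that the walk makes a bounded total amount of random choice, and we use this bound as a potential function.

Fix a rational $\varepsilon>0$, take $\eta$ from Lemma 6, and fix $N\ge2e/\eta$. Let $\mathcal C$ be the set of configurations.

Describe a rule by a pair $(x,y)$. For each $t$, the component $x(t)$ is a distribution on the blocks of $A(t)$. For each block $\beta$ of $A(t)$, the component $y(t,\beta)$ is a distribution on $\beta$. A *selector* $\sigma$ picks one block at every $t$. It determines the block rule $y^\sigma(t)=y(t,\sigma(t))$. If the blocks $\sigma(t)$ are drawn independently according to $x(t)$, linearity gives
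$$M_{a,(x,y)}=\mathbb E_\sigma\,M_{a,y^\sigma}.\tag{2}$$

Call $(x,y)$ a *grid rule* if all entries of $y$ are multiples of $1/N$. There is no restriction on $x$. There are finitely many such $y$, so the grid rules form a compact set.

Let $K_{a,x,y}$ be the stochastic matrix on $\mathcal C$ that draws $\sigma$ and moves the tokens by the step $(a,y^\sigma)$. It is continuous in the grid rule. For a Markov strategy $\tau'$ with grid rules, let $K_{w,\tau'}$ be the product of these matrices along $w$. For $\pi\in\Delta(\mathcal C)$ put $g(\pi)=\sum_c\pi(c)c(F)/N$. Let $\pi_0$ be the point mass at $c_0$.

Given a Markov strategy $\tau$, obtain $\tau'$ by rounding every $y(t,\beta)$ to the grid, within distance $|A_2|/N$. Grid rules are left unchanged. Then for every word $w$,
$$|\mathbb P^{w,\tau}(F)-g(\pi_0K_{w,\tau'})|\le\varepsilon.\tag{3}$$
Indeed, fix the selectors of all rounds. The tokens moved by the rounded block steps form a $(2e/N)$-run along the unrounded ones, which have the same envelopes. So Lemma 6 applies. Averaging over independent selectors and using (2) gives (3).

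We now study the graph underlying the matrices $K$. Given $c$ and $a$, a state of $S_2$ is *occupied* if it holds a token after stage 1. A *choice* picks one block at each occupied state. Let $\mathcal N$ be the labelled multigraph on $\mathcal C$ that has, for every configuration $c$, every label $(a,y)$ with $y$ on the grid, and every choice, one edge from $c$ to the resulting configuration.

**Lemma 7.** *No configuration has two distinct closed paths in $\mathcal N$ with the same sequence of labels.*

*Proof.* Consider a closed path from $c$ reading the letters $w$, and follow individual tokens along it. Each state holds as many tokens at the end as at the start. So there is a permutation of the tokens that matches the final position of each token with the initial position of its image. Concatenating trajectories along this permutation extends each trajectory to a closed walk of the game. This walk reads $w^{N!}$ and uses only moves taken by tokens.

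All these moves are internal. Otherwise, consider the one that was deleted first in Section 3.1. Some token goes to its exit. The closed walk of that token returns to the source of the move, using only moves that were still present at the time of deletion. This contradicts the deletion criterion.

Now take two distinct closed paths from $c$ with the same labels, and consider the first position at which their edges differ. There they leave the same configuration, and some occupied state $t$ receives different blocks $\beta$ and $\beta'$. A token plays some $b\in\beta$ on the first path, and a token plays some $b'\in\beta'$ on the second.

Rotate the closed walks of these two tokens so that they start at this visit to $t$. They read the same letters and use only internal moves. So $b$ and $b'$ are confluent, contradicting $\beta\ne\beta'$. ∎

Under $x$, each choice at $(c,a)$ has a probability. Define the *hesitation* $\mathrm{hes}(c,a,x)$ to be one minus the largest of these probabilities. It is zero exactly when $x(t)$ is a point mass at every occupied state.

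**Lemma 8.** *For every initial configuration and every finite sequence of letters and grid rules, the expected total hesitation along the random path in $\mathcal N$ is at most $|\mathcal C|$.*

*Proof.* The path enters each strongly connected component $D$ of $\mathcal N$ at most once. It suffices to bound by $|D|$ the expected hesitation incurred in $D$, given the time and place of entry.

The continuations that stay in $D$ form a finite tree. Two of equal length cannot end at the same configuration, since a common return path would then contradict Lemma 7. So the tree has at most $|D|$ nodes at each depth.

We show by induction on $k$ that a tree with at most $k$ nodes at each depth contributes at most $k$. Fix a longest branch. At each of its nodes, the hesitation is at most the conditional probability that the path does not continue along the branch; at its last node we count this probability as 1. The branch is left only once, so it contributes at most 1 in expectation.

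The branch has a node at every depth of the tree. Hence each subtree hanging from it has at most $k-1$ nodes at each depth. The path enters at most one such subtree, which adds at most $k-1$. ∎

**Lemma 9.** *Let $\theta<\theta'$. Suppose that some Markov strategy $\tau'$ with grid rules satisfies $g(\pi_0K_{w,\tau'})\le\theta$ for all $w$. Then some simple strategy $\tau''$ with grid rules satisfies $\sup_wg(\pi_0K_{w,\tau''})<\theta'$.*

*Proof.* Let $X$ be the set of $\pi\in\Delta(\mathcal C)$ for which the hypothesis holds with $\pi$ in place of $\pi_0$. Let $W$ be the set of those for which the conclusion holds. We show that $X\subseteq W$.

The set $X$ is compact, being the projection of a closed set of pairs $(\pi,\tau')$ in a compact space. For every $\pi\in X$ and every letter $a$, some grid rule satisfies $\pi K_{a,x,y}\in X$. The set $W$ is open, because for a fixed strategy the supremum is 1-Lipschitz in $\pi$.

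Let $\Phi(\pi)$ be the supremum of the expected total hesitation from $\pi$, over all finite sequences of letters and grid rules. By Lemma 8 it is a supremum of linear functions with uniformly bounded coefficients, so it is finite and continuous. By its definition,
$$\Phi(\pi)\ge\sum_c\pi(c)\,\mathrm{hes}(c,a,x)+\Phi(\pi K_{a,x,y}).\tag{4}$$

Suppose that the compact set $X\setminus W$ is nonempty, and let $Z$ be the set of minimizers of $\Phi$ on it. For each $\pi\in Z$ and each letter $a$, fix a grid rule such that $\pi'=\pi K_{a,x,y}$ lies in $X$. There are two cases.

- **$\pi'\notin W$.** By (4) and minimality, $\pi'\in Z$ and the hesitation is zero on the support of $\pi$. So $x(t)$ is a point mass at every state that is occupied with positive probability. Replace $x(t)$ by a point mass at the other states too, which does not change $\pi'$. The rule is now a rational block rule, and $\pi'$ is the image of $\pi$ under a map $\mathcal C\to\mathcal C$.
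- **$\pi'\in W$.** Since $W$ is open, we can make $x$ rational while keeping $\pi'$ in $W$.

Pick $\pi^*\in Z$. Let $O$ be the set of distributions reachable from $\pi^*$ by transitions of the first kind. Each is the image of $\pi^*$ under a map $\mathcal C\to\mathcal C$, so $O$ is finite.

Build a transducer that starts at $\pi^*$ and follows the chosen transitions inside $O$. On a transition of the second kind, it passes permanently to a separate copy of a simple strategy witnessing $\pi'\in W$. These transitions lie on no cycle, so the resulting strategy is simple.

Inside $O$ the payoff $g$ is at most $\theta$. After each of the finitely many transitions of the second kind, its supremum is less than $\theta'$. Hence $\pi^*\in W$, a contradiction. ∎

*Proof of Theorem 5.* By Lemma 1, take a Markov strategy $\tau$ with $\mathrm{val}(\tau)\le\mathrm{val}+\varepsilon$. By (3), its rounded version satisfies the hypothesis of Lemma 9 with $\theta=\mathrm{val}+2\varepsilon$. Apply the lemma with $\theta'=\mathrm{val}+3\varepsilon$. By (3) again, the resulting simple strategy has $\mathrm{val}(\tau'')\le\mathrm{val}+4\varepsilon$. ∎

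## 7 Deciding Value 1

**Theorem 6.** *The value 1 problem is decidable for tremble-tight games. Its answer depends on the transition probabilities only through their supports.*

Approximation alone cannot certify that the value is exactly 1. We express "the probability of ending outside $F$ is bounded below" by a combinatorial condition with one integer parameter. We then apply the following result.

**Theorem 7 (Colcombet and Löding [7]).** *Let $\varphi$ be a sentence of monadic second-order logic over finite ranked trees, extended with atoms $|X|\le k$ that occur only positively. It is decidable whether there is an integer $k$ for which $\varphi$ holds in all finite trees.*

**Definition 5 (Certificates).** Fix $k\ge2$. For a nonempty sequence of steps $v$ and states $s,s'\in S_1$, we define by induction on $h$ when *$v$ $(h,k)$-certifies $(s,s')$*.

For $h=0$, it means that $v$ is a single step and $M_v(s,s')>0$. For $h+1$, it means that one of the following holds.

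- *Chain.* We have $v=v_1\cdots v_j$ with $1\le j\le k$, and there are states $s=q_0,\dots,q_j=s'$ such that each $v_i$ $(h,k)$-certifies $(q_{i-1},q_i)$.
- *Funnel.* We have $v=v_1v_2v_3$, and there is a state $r$ such that $v_1$ $(h,k)$-certifies $(s,r)$, and $v_3$ $(h,k)$-certifies $(q,s')$ for every $q$ with $M_{v_2}(r,q)>0$.

This property is monotone in $h$ and $k$, and it depends only on supports.

Call a rule *uniform* if each of its distributions is uniform on its support. There are finitely many steps with uniform rules. Let $\nu$ be the least positive entry of their matrices.

**Lemma 10.** *If $v$ has uniform rules and $(h,k)$-certifies $(s,s')$, then $M_v(s,s')\ge\nu^{k^h}$.*

*Proof.* We use induction on $h$. A chain multiplies at most $k$ bounds of the previous level. A funnel multiplies two of them, since row $r$ of $M_{v_2}$ sums to 1. ∎

**Lemma 11.** *In a tremble-tight game, for all $\delta>0$ and $m$ there is $k$ with the following property. If a nonempty sequence $v$ has at most $m$ steps that are not block steps, and $M_v(s,s')\ge\delta$, then $v$ $(2H+1,k)$-certifies $(s,s')$.*

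*Proof.* We use the following observation. If $M_{v_1\cdots v_j}(s,s')\ge\delta$, then there are intermediate states at which every factor $M_{v_i}$ has an entry at least $\delta/|S_1|^j$.

First consider sequences of block steps having a decomposition tree of height at most $h$. We show by induction on $h$ that for every $\delta$ there is $k$ such that all their entries of size at least $\delta$ are $(2h,k)$-certified. This is clear for leaves.

Assume it for $h$. By the observation and a chain, for all $j$ and $\delta'>0$ there is $k$ such that:

$(*)$ every entry of size at least $\delta'$ of a concatenation of at most $j$ sequences of height at most $h$ is $(2h+1,k)$-certified.

Take $\ell$ from Lemma 5 for some rational $\gamma\le\delta/4$. Statement $(*)$ handles a root with at most $2\ell$ children. Otherwise the root is idempotent, with envelope $\tilde E$. Write $v=v_1v_2v_3$, where $v_1$ consists of the first $\ell$ children and $v_3$ of the last $\ell$. By Lemma 5(1),
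$$\sum_{r\ \tilde E\text{-recurrent}}M_{v_1}(s,r)\,M_{v_2v_3}(r,s')\ge3\delta/4.$$
The terms with $M_{v_2v_3}(r,s')<\delta/2$ contribute at most $\delta/2$. So some recurrent $r$ satisfies
$$M_{v_1}(s,r)\ge\frac{\delta}{4|S_1|}\qquad\text{and}\qquad M_{v_2v_3}(r,s')\ge\frac\delta2.$$

All states $q$ with $M_{v_2}(r,q)>0$ lie in the class of $r$. One of them has $M_{v_3}(q,s')\ge\delta/2$. By Lemma 5(2), all of them have $M_{v_3}(q,s')\ge\delta/4$. Applying $(*)$ to $v_1$ and $v_3$ gives a funnel at level $2h+2$. This completes the induction.

A general $v$ consists of at most $2m+1$ pieces, each a single step or a sequence of block steps. The observation and one more chain conclude the proof. ∎

*Proof of Theorem 6.* If $s_0\in F$, the value is 1. Assume that $s_0\notin F$.

Call a sequence of steps *$k$-safe* if it $(2H+1,k)$-certifies $(s_0,s')$ for some $s'\notin F$. Call a Markov strategy *$k$-safe* if it has uniform rules and every nonempty word produces a $k$-safe sequence.

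We claim that $\mathrm{val}<1$ if and only if a $k$-safe strategy exists for some $k$. By Lemma 10, a $k$-safe strategy bounds the value away from 1. Conversely, suppose that $\mathrm{val}<1$. Theorem 5 gives a simple strategy $\tau$ with $\mathrm{val}(\tau)\le1-\delta$ for some $\delta>0$. Against it, every word ends in some non-final state with probability at least $\delta/|S_1|$. By Lemma 11, all the resulting nonempty sequences are $k$-safe for a single $k$. Replacing each rule by the uniform rule with the same support gives a $k$-safe strategy.

A *plan* is a finite tree with at least one inner node, in which every inner node carries a letter and has one child for each uniform rule. Each branch from the root to a leaf spells a sequence of steps. We claim that a $k$-safe strategy exists if and only if every plan has a $k$-safe branch.

Given the strategy, follow it through the plan to obtain the branch. For the converse, call a sequence $v$ *doomed* if it is nonempty and not $k$-safe, or if some plan has no branch $v'$ for which $vv'$ is $k$-safe. By assumption the empty sequence is not doomed.

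If $v$ is not doomed and $a$ is a letter, then $v(a,\alpha)$ is not doomed for some uniform rule $\alpha$. Otherwise, attaching the witnesses, each a leaf or a plan, below a root labelled $a$ would show that $v$ is doomed. Choosing such a rule in every round gives a $k$-safe strategy.

For fixed $h,s,s'$, the statement "the path between two given nodes $(h,k)$-certifies $(s,s')$" is expressible in the logic of Theorem 7, by induction on $h$. For a chain, quantify a set of at most $k$ right endpoints of factors, label them by states, and require the formula of the previous level on each factor. For a funnel, quantify two nodes. The condition $M_{v_2}(r,q)>0$ is a regular property of the path, so it needs no cardinality atom. Thus these atoms occur only positively.

Apply Theorem 7 to the sentence "if the tree is a plan, then it has a $k$-safe branch". This decides whether $\mathrm{val}<1$. The sentence depends on the transition probabilities only through their supports. ∎

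## 8 Complexity of Optimal Strategies

Theorem 3 cannot be improved to exact optimality. The gadget of [15, Section 7] is polynomially ambiguous, and it is shown there that no finite-memory strategy is exactly optimal in it.

We now show that in a leaktight game finite memory can be far from even approximately optimal. The example also shows that requiring leaktightness under all fixed mixed actions, in place of trembles, would not save the conjecture.

**Theorem 8.** *For every rational $\varepsilon\in(0,1)$ there is a leaktight game with $\mathrm{val}\le\varepsilon$ and $\mathrm{val}^f\ge1-\varepsilon$. It remains leaktight if any finite set of mixed actions is added to it as new actions.*

The idea is to make the minimizer maintain three small probabilities by her own choices. The maximizer can test each update and profits from any large relative error. The final update requires her, in effect, to compare two counts.

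**The game.** Put $\rho=\varepsilon^9$. There are two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$, and $F=\{\mathsf{win}\}$. The other states of $S_1$ are called *live*. They are the initial state $\mathsf{hub}$ and the states $\mathsf{new}(d,i)$ and $\mathsf{old}(d,i)$, for a *tag* $d\in\{a,b,c,\circ\}$ and $i\in\{1,2,3\}$.

A letter $d\in\{a,b,c\}$ sends each $\mathsf{new}(d',i)$ to $\mathsf{old}(d,i)$. From the hub and from every old state, it leads with probability $1/2$ to the hub and with probability $1/2$ to a state $t_d\in S_2$. At $t_d$ the minimizer chooses among the hub and the three states $\mathsf{new}(d,i)$.

After the letter $d$, write $x,y,z$ for the masses of the three old states with tag $d$, and $x',y',z'$ for those of the three new states. So $(x,y,z)$ is the previous value of $(x',y',z')$. We ask the minimizer to respect the following constraints.

| Last letter | Constraints |
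|---|---|
| $a$ | $x'\le\rho^2x,\quad y'\le y,\quad z'=\rho z$ |
| $b$ | $x'\le x,\quad y'\le\rho^2y,\quad z'=\rho z$ |
| $c$ | $x'\le x,\quad y'\le y,\quad x'+y'=z$ |

Read each equality as two inequalities. For each inequality $L\le R$ in row $d$ there is a *test letter*, which acts as follows.

- A state with tag $d$ whose variable has coefficient $\xi$ in $L$ goes to $\mathsf{win}$ with probability $\varepsilon\xi$.
- A state with tag $d$ whose variable has coefficient $\xi$ in $R$ goes to $\mathsf{lose}$ with probability $\xi$.
- All remaining probability, from every live state, is spread according to the *fresh distribution*. This gives $1/12$ to each $\mathsf{new}(\circ,i)$ and $3/4$ to the hub.

So a test played just after the matching letter wins mass $\varepsilon L$ and loses mass $R$. Any other test absorbs nothing. Below, masses are conditioned on the play being live.

*Proof of Theorem 8.* **The game is leaktight.** Add any finite set of mixed actions, and let $\nu$ be the least positive probability in any action. Start from a live state and play pure steps of the enlarged game, for as long as no mass is absorbed.

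After every step the new states hold at most half of the mass. So on each letter $d\in\{a,b,c\}$, the state $t_d$ and the hub each receive mass either $0$ or at least $1/4$. Old states inherit the masses of new ones. Hence every live state has mass either $0$ or at least $\min(\nu/4,1/12)$.

It follows that there is $\delta>0$ such that every live row of every product of pure steps satisfies one of two alternatives. Either it gives mass at least $\delta$ to the absorbing states, or it gives them no mass and all its positive entries are at least $\delta$.

Let $(E,\tilde E)\in\mathcal M$ be an idempotent other than the identity, let $r$ be $E$-recurrent, and take $v_i$ from Lemma 2. If $r$ is live, it has no $E$-edge to an absorbing state, so the second alternative holds for large $i$. Then row $r$ is the same in $E$ and $\tilde E$. This is also true if $r$ is absorbing. So there is no leak.

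**The value is at most $\varepsilon$.** On the letters $a$, $b$ and $c$ respectively, the minimizer makes $(x',y',z')$ equal to
$$(\rho^2x,\ y,\ \rho z),\qquad(x,\ \rho^2y,\ \rho z),\qquad\Big(\frac{xz}{x+y},\ \frac{yz}{x+y},\ 0\Big),$$
with the convention $0/0=0$.

The inequality $z^2\le xy$ holds initially and for the fresh distribution, and these updates preserve it. It implies $z\le x+y$, so all constraints are met. The updates are feasible: the new states never need more than $1/4$ in total, so $t_d$ always receives at least $3/8$.

Every test therefore wins at most $\varepsilon$ times what it loses. Hence $\mathrm{val}\le\varepsilon$.

**Finite memory fails.** Fix a finite-memory strategy and put $\kappa=\varepsilon^{-2}$. The pairs of a memory state and a state of $S_1$ form a finite Markov chain driven by the letters. Let $\Pi$ be the compact set of distributions on these pairs whose marginal on $S_1$ is the fresh distribution.

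We claim that from every $\pi\in\Pi$, some word in $\{a,b,c\}^+$ produces $L>\kappa R$ for one of the inequalities of its last letter. Suppose not. Let $f_1(n,m)$ and $f_2(n,m)$ be the values of $x'$ and $y'$ after $a^nb^mc$, and put $T=n+m+1$. Multiplying the inequalities $L\le\kappa R$ along this word gives
$$12f_1\le\kappa^T\rho^{2n},\qquad12f_2\le\kappa^T\rho^{2m},\qquad\kappa^{-T}\rho^{n+m}\le12(f_1+f_2)\le\kappa^T\rho^{n+m}.\tag{5}$$

Conditioning on the pair reached after $a^n$ expresses $f_1$ as a finite sum
$$f_1(n,m)=\sum_ju_j(n)\,v_j(m)$$
with nonnegative factors. Discard the terms that vanish identically.

For each $j$, fix some $m$ with $v_j(m)>0$. The first bound in (5) gives $u_j(n)=O((\kappa\rho^2)^n)$. Now fix some $n$ with $u_j(n)>0$. The last bound in (5) gives $v_j(m)=O((\kappa\rho)^m)$.

Hence $f_1(n,n)=O((\kappa^2\rho^3)^n)$. The same holds for $f_2$, with the two rates exchanged. But (5) also gives
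$$f_1(n,n)+f_2(n,n)\ge\frac{(\rho^2/\kappa^2)^n}{12\kappa}.$$
As $\kappa^4\rho=\varepsilon<1$, these bounds are incompatible for large $n$. This proves the claim.

For a fixed word and inequality, $L-\kappa R$ is continuous in $\pi$. By compactness there is $\zeta>0$ such that $L\ge\kappa R+\zeta$ can be achieved from every $\pi\in\Pi$.

The maximizer starts with any test letter. He then repeatedly plays such a word for the current conditional distribution, followed by the corresponding test. After each test, the distribution conditioned on being live is again in $\Pi$.

Each repetition wins at least a fraction $\varepsilon\zeta$ of the live mass, so the live mass tends to 0. Each repetition loses $R\le\varepsilon\cdot\varepsilon L$, which is at most $\varepsilon$ times what it wins. So the total loss is at most $\varepsilon$, and the winning probability tends to at least $1-\varepsilon$. Hence $\mathrm{val}^f\ge1-\varepsilon$. ∎

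## Conclusion

Once the blind player may randomize, leaktightness guarantees neither decidability of the value 1 problem nor near-optimal finite-memory strategies for his opponent. Both hold for tremble-tight games, whose value can also be computed to any precision.

The complexity of these problems remains open. So does the value 1 problem for games that stay leaktight under every finite set of mixed actions, where Theorem 8 rules out approximating the value by finite-memory strategies.
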